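# The worst individual in the mean-field limit of multiagent systems with and without common noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A herd of $N$ diffusing individuals is steered by finitely many herders. We ask for the largest distance $E_N$, up to time $T$, between an individual and its mean-field copy driven by the same noises.

For Lipschitz coefficients and initial data with $p>2$ moments, we bound $E_N$ in every dimension by the sampling rate times $\sqrt{\log N}\exp(\Lambda\sqrt{2T\log N})$, where $\Lambda$ is a Lipschitz constant of the noises. The common noise contributes only a lower-order term to this exponent if its coefficient has a Hölder gradient, both noise coefficients are bounded, and the initial law is sub-Gaussian.

We prove lower bounds in dimension one, for non-degenerate pair interactions and noises depending only on position. With additive common noise, an affine idiosyncratic noise attains the constant $\Lambda\sqrt{2T}$. With non-zero additive idiosyncratic noise and sub-Gaussian data, every bounded non-constant common noise coefficient of class $C^{1,\alpha}$, $\alpha>1/2$, makes $\log(\sqrt N E_N)$ of exact order $(\log N)^{1/4}$. For $\alpha<1/2$ the worst-case order is $(\log N)^{(1-\alpha)/2}$.

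## 1. Introduction

*Model and motivations.* We work with the herding model of La Scala [12]. The herd $X_1^N,\dots,X_N^N\in\mathbb R^d$ and the herders $Y^N\in(\mathbb R^d)^M$ solve
$$
dX_n^N=b(X_n^N,\Theta_N)\,dt+\sigma(t,X_n^N,\Theta_N)\,dW_n+\tau(t,X_n^N,\Theta_N)\,dB,\qquad \dot Y^N=F(t,\Theta_N). \tag{1.1}
$$
Here $\Theta_N=(Y^N,\mu_N)$ and $\mu_N=\frac1N\sum_n\delta_{X_n^N}$. The idiosyncratic noises $W_n$ and the common noise $B$ are independent $d$-dimensional Brownian motions. For $\theta=(y,\nu)$,
$$
b(x,\theta)=H_1*\nu(x)+\frac1M\sum_jK_1(y_j-x),\qquad
F_i(t,\theta)=K_2*\nu(y_i)+\frac1M\sum_jH_2(y_i-y_j)+u_i(t,\theta),
$$
where $u$ is the control. The mean-field copies have the same initial data and noises:
$$
dX_n=b(X_n,\Theta)\,dt+\sigma(t,X_n,\Theta)\,dW_n+\tau(t,X_n,\Theta)\,dB,\qquad \dot Y=F(t,\Theta), \tag{1.2}
$$
with $\Theta=(Y,\mu)$ and $\mu(t)=\mathrm{Law}(X_n(t)\mid B)$.

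A herder who must bring every animal into a pen needs (1.2) to be accurate for all individuals at once. The relevant error is
$$
E_N:=\max_{n\le N}\sup_{t\le T}|D_n(t)|,\qquad D_n:=X_n^N-X_n .
$$
How much larger is $E_N$ than the error of a typical individual, and which of the two noises is responsible?

*Heuristics: the worst individual without and with common noise.* Let $d=1$. The interaction creates an error of order $N^{-1/2}$. The dynamics then multiplies it by roughly
$$
\exp\Big(\int\sigma'(X_n)\,dW_n+\int\tau'(X_n)\,dB\Big).
$$
Among $N$ Brownian motions, some one will imitate any prescribed drift $\beta$ with $\frac12\int\beta^2<\log N$. If $\sigma'\equiv\Lambda$, a constant drift produces the factor $\exp(\Lambda\sqrt{2T\log N})$.

There is only one path $B$, so one might expect no such effect from the common noise. However, an individual may happen to be where $\tau'$ is large whenever $B$ rises, and where $\tau'$ is small whenever $B$ falls. Changing place every $h$ units of time costs an energy $h^{-2}$ and gains $h^{-1/2}$ in the exponent. Taking $h^{-2}\approx\log N$ suggests the factor $\exp(c(\log N)^{1/4})$.

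*Results, structure of the paper, and strategy of proof.* Section 2 contains the assumptions. Section 3 proves the upper bound for Lipschitz coefficients (Theorem 3.3), by applying Itô's formula to the logarithm of the error. Section 4 improves it for regular common noise (Theorem 4.3), by a dyadic decomposition in time. Both bounds hold in every dimension, uniformly in the control.

Section 5 constructs a change of measure that gives one individual a prescribed exceptional behaviour, while hardly changing the law of the unlabelled herd. Section 6 derives the lower bounds from it.

To summarize the outcome, let $d=1$, let $\sigma,\tau$ depend only on $x$, let the initial law be sub-Gaussian, and let $H_1$ be non-degenerate (Assumptions 2.4). For arbitrary Lipschitz kernels and controls, with probability tending to one:

| $\sigma$ | $\tau$ | $\log(\sqrt N E_N)$ |
|---|---|---|
| $\sigma_0+\Lambda x$, $\Lambda>0$ | constant | $(\Lambda+o(1))\sqrt{2T\log N}$ |
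| positive constant | bounded, non-constant, $\tau'$ $\alpha$-Hölder with $\alpha>\frac12$ | $\asymp(\log N)^{1/4}$ |
| positive constant | bounded, $\tau'$ $\alpha$-Hölder and equal to $\operatorname{sgn}(x)\lvert x\rvert^\alpha$ on $[-1,1]$, $0<\alpha<\frac12$ | $\asymp(\log N)^{(1-\alpha)/2}$ |

*Differences with related works, and technical issues.* For additive noise, as in the herding model of [1], the stochastic integrals cancel in $D_n$. A pathwise Grönwall argument then bounds $E_N$ by the sampling rate with no loss; see [10, Remark 2.9], where the argument is credited to Lacker.

Theorem 4.1(i) of [12] states a bound without loss for general Lipschitz noises. For $d=q=1$ and $p>2$ it reads $\mathbb E[E_N]\le CN^{-1/2}$. Each row of the table is a counterexample. The proof there estimates the stochastic integrals of one fixed individual, although the maximum over $n$ has already been taken. The estimate for a fixed individual is unaffected (Lemma 3.1).

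The closest positive result we know with interaction in the diffusion is that of Hu, Yang, Chen and Zhang [8]. Without common noise, they use high power means to bound the maximal error by $N^{-a}$ for every $a<1/2$ when the potential is bounded and Lipschitz. They also treat singular potentials and random batches, which we do not. Our results determine the subpolynomial correction that bounds of this kind leave open.

Two difficulties arise. A union bound over $n$ treats the common noise as if each individual had its own copy, so it cannot give an exponent below $\sqrt{\log N}$. Also, the errors $D_n$ are not independent given $B$, so extreme value theory for independent samples does not directly give the lower bounds.

*Open problems.* Our lower bounds are one-dimensional. We do not identify the constant in front of $(\log N)^{1/4}$. At $\alpha=1/2$, our upper and lower bounds on $\log(\sqrt NE_N)$ differ by a factor $\log\log N$.

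*Related literature.* The coupling (1.1)–(1.2) is that of Sznitman [14]; see [3] for common noise. Extreme positions in mean-field systems are studied in [10, 11]. Estimating the logarithm of a distance between trajectories is a device of Crippa and De Lellis [5]. The scale $\exp(C\sqrt{\log N})$ reflects the log-normal tails of Jacobians of stochastic flows [4, 7].

Paths that change place according to the noise appear in the theory of Brownian polymers. For an environment of spatial regularity $H$, Cadel, Tindel and Viens [2] bound the free energy at inverse temperature $\beta$ from below by $c\beta^{4/3}$ if $H\ge\frac12$, and by $c\beta^{2/(1+H)}$ if $H\le\frac12$. Their upper bounds have larger exponents. Our exponents correspond to their lower bounds under a formal Legendre transform. Finally, the second-moment estimate for a mixture in Lemma 5.2 adapts a standard argument from hypothesis testing [9].

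## 2. Preliminaries

### 2.1 Stochastic calculus

We write $|\cdot|$ for the Euclidean norm of vectors and matrices, and $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. Throughout, $N\ge8$.

A continuous real local martingale $\mathcal M$ starting at $0$ satisfies the exponential inequality [13, Chapter IV]
$$
\mathbb P\Big(\sup_{t\le T}\mathcal M(t)\ge\sqrt{2Vx},\ \langle\mathcal M\rangle(T)\le V\Big)\le e^{-x},\qquad V,x>0. \tag{2.1}
$$
We also use the following fact, obtained by summing over integer $z$. For $\xi\ge0$ and $1\le q<p$,
$$
\mathbb P\big(\xi>Ce^{z/p+C\sqrt z}\big)\le Ce^{-z}\ \text{ for all }z\ge0\quad\Longrightarrow\quad\|\xi\|_q\le C'(C,p,q). \tag{2.2}
$$

### 2.2 Wasserstein distance

Let $\mathcal W_1$ be the 1-Wasserstein distance, and put $\mathsf d(\theta,\theta')=|y-y'|+\mathcal W_1(\nu,\nu')$. The sampling rate is
$$
\varepsilon_N:=N^{-1/2}\ \ (d=1),\qquad \varepsilon_N:=N^{-1/2}\log N\ \ (d=2),\qquad \varepsilon_N:=N^{-1/d}\ \ (d\ge3).
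$$

**Proposition 2.1** ([6, Theorem 1]). *Let $p>2$, and let $\nu_N$ be the empirical measure of $N$ independent samples from $\nu$. Then $\mathbb E\,\mathcal W_1(\nu_N,\nu)\le C(d,p)\big(\int|x|^pd\nu\big)^{1/p}\varepsilon_N$.*

### 2.3 Assumptions on interactions, noises and controls

The first set of assumptions is always in force.

**Assumptions 2.2.** Fix $T>0$, $L\ge1$ and $p>2$.

(i) The kernels $H_1,H_2,K_1,K_2$ are $L$-Lipschitz, and bounded by $L$ at the origin.

(ii) The functions $\sigma,\tau$ are continuous with values in $\mathbb R^{d\times d}$. They are $L$-Lipschitz in $(x,\theta)$, and bounded by $L$ at $x=0$, $\theta=(0,\delta_0)$.

(iii) The control $u$ is progressively measurable for the filtration of $B$. It is $L$-Lipschitz in $\theta$, and bounded by $L$ at $\theta=(0,\delta_0)$.

(iv) The initial positions $X_n(0)$ are i.i.d. with law $\mu_0$ and independent of the noises. The vector $Y(0)$ is deterministic, and $\|X_1(0)\|_p+|Y(0)|\le L$.

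Under these assumptions (1.1) and (1.2) have unique strong solutions, with $p$-th moments bounded uniformly in $N$ and $t$. Given $B$, the processes $X_n$ are i.i.d. See [3] and [12, Section 3]. We set
$$
\Lambda_\sigma:=\sup_{t,\theta,\,x\ne x'}\frac{|(\sigma(t,x,\theta)-\sigma(t,x',\theta))^\top(x-x')|}{|x-x'|^2}\le L,
$$
define $\Lambda_\tau$ likewise, and put $\Lambda:=(\Lambda_\sigma^2+\Lambda_\tau^2)^{1/2}$.

**Assumptions 2.3** (regular common noise). Let $\alpha\in(0,1]$. We have $|\sigma|,|\tau|\le L$ and $\|X_1(0)\|_r\le L\sqrt r$ for all $r\ge2$. Moreover, $\tau$ is differentiable in $x$, and
$$
|\nabla_x\tau(t,x,\theta)-\nabla_x\tau(t',x',\theta')|\le L\big(|t-t'|^{1/2}+|x-x'|+\mathsf d(\theta,\theta')\big)^\alpha .
$$

**Assumptions 2.4** (for the lower bounds). We have $d=1$, and $\sigma,\tau$ depend only on $x$. For $\mu_0$-almost every $x$, the variable $H_1(x-X_1(0))$ has positive variance.

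The last condition holds, for instance, if $H_1$ is injective and $\mu_0$ is not a Dirac mass.

In Sections 3 and 4, constants $C$ depend only on $d,M,T,L,p,q,\alpha$, unless otherwise stated.

## 3. The upper bound for Lipschitz noises

We begin with the classical estimate for a fixed individual. Put $\delta_N(t):=\mathsf d(\Theta_N(t),\Theta(t))$.

**Lemma 3.1.** *We have $\sup_{t\le T}\big(\|D_1(t)\|_p+\|\delta_N(t)\|_p\big)\le C\varepsilon_N$.*

*Proof.* Let $\bar\mu_N$ be the empirical measure of $X_1,\dots,X_N$. Fix $t$ and put $w=\mathcal W_1(\bar\mu_N(t),\mu(t))$. Proposition 2.1, applied given $B$, yields $\|\mathbb E[w\mid B]\|_p\le C\varepsilon_N$.

Reveal $B$, and then $X_1(t),\dots,X_N(t)$ one at a time. Since $w$ is $N^{-1}$-Lipschitz in each position, the $n$-th martingale difference is bounded by $N^{-1}\int|X_n(t)-x|\,\mu(t,dx)$. The Burkholder and Minkowski inequalities give $\|w-\mathbb E[w\mid B]\|_p\le CN^{-1/2}$. Hence $\|w\|_p\le C\varepsilon_N$.

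Now $\delta_N\le|Y^N-Y|+\frac1N\sum_n|D_n|+w$. Let $\varphi=\|D_1\|_p^2+\|Y^N-Y\|_p^2$. Exchangeability and the Burkholder–Davis–Gundy inequality give
$$
\varphi(t)\le C\int_0^t\big(\|D_1\|_p^2+\|\delta_N\|_p^2\big)ds\le C\int_0^t(\varphi+\varepsilon_N^2)\,ds .
$$
Grönwall's inequality concludes the proof. ∎

For the rest of Sections 3 and 4, fix $z\ge0$ and put $r:=\log N+z\ge2$. We call an event *likely* if its complement has probability at most $Ce^{-z}$. In particular, an intersection of $N$ events, each failing with probability at most $Ce^{-r}$, is likely.

For a parameter $\eta\in(0,r^{-1/2}]$, define
$$
R_*=\frac{\varepsilon_Ne^{z/p}}{\eta},\qquad R_n=(R_*^2+|D_n|^2)^{1/2},\qquad \ell=\frac{\delta_N}{R_*},\qquad S=T\wedge\inf\Big\{t:\int_0^t\ell^2\,ds\ge\eta^2\Big\}.
$$
Set
$$
a_n^\sigma:=R_n^{-2}\big(\sigma(t,X_n^N,\Theta_N)-\sigma(t,X_n,\Theta_N)\big)^\top D_n ,
$$
and define $a_n^\tau$ likewise. Then $|a_n^\sigma|\le\Lambda_\sigma$ and $|a_n^\tau|\le\Lambda_\tau$.

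**Lemma 3.2.** *It is likely that $S=T$ and that, for all $n\le N$ and $t\le T$,*
$$
\log\frac{R_n(t)}{R_*}\le C+\int_0^ta_n^\sigma\cdot dW_n+\int_0^ta_n^\tau\cdot dB. \tag{3.1}
$$

*Proof.* By Lemma 3.1, $\|(\int_0^T\delta_N^2)^{1/2}\|_p\le C\varepsilon_N$. Markov's inequality gives $\mathbb P(S<T)\le Ce^{-z}$.

The drift and diffusion coefficients of $D_n$ are bounded by
$$
C(|D_n|+\delta_N)\le CR_n(1+\ell). \tag{3.2}
$$
At $x=D_n$, the function $\frac12\log(R_*^2+|x|^2)$ has gradient $D_n/R_n^2$ and Hessian bounded by $C/R_n^2$. By Itô's formula, the drift of $\log R_n$ is at most $C(1+\ell)^2$. Its integral up to $S$ is therefore at most $C$.

The martingale part of $\log R_n$ consists of the two integrals in (3.1) and a remainder, which comes from the difference between the coefficients at $(X_n,\Theta_N)$ and at $(X_n,\Theta)$. The integrand of this remainder is bounded by $C|D_n|\delta_N/R_n^2\le C\ell$, so its bracket at time $S$ is at most $C\eta^2$. By (2.1), it is likely that all $N$ remainders stay below $C\eta\sqrt r\le C$ up to time $S$. ∎

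**Theorem 3.3** (Lipschitz noises). *Under Assumptions 2.2, for every $q\in[1,p)$,*
$$
\|E_N\|_q\le C\,\varepsilon_N\sqrt{\log N}\,\exp\big(\Lambda\sqrt{2T\log N}\big). \tag{3.3}
$$

*Proof.* Take $\eta=r^{-1/2}$. The martingale in (3.1) has bracket at most $\Lambda^2T$. By (2.1) and Lemma 3.2, it is likely that
$$
E_N\le C\varepsilon_Ne^{z/p}\sqrt r\,\exp(\Lambda\sqrt{2Tr}).
$$
Use $\sqrt r\le\sqrt{\log N}+\sqrt z$ in the exponent and $\sqrt r\le e^{\sqrt z}\sqrt{\log N}$ in the prefactor. Then apply (2.2). ∎

## 4. The upper bound for regular common noise

For $r\ge2$, put
$$
\psi_\alpha(r):=\begin{cases}r^{1/4},&\alpha>1/2,\\ r^{1/4}\log r,&\alpha=1/2,\\ r^{(1-\alpha)/2},&\alpha<1/2.\end{cases}
$$
Let $\mathcal D_k$ be the partition of $[0,T]$ into intervals of length $h_k=T2^{-k}$, and let $t_I$ be the left endpoint of $I$. For a continuous path $Z$, set
$$
V_k(Z):=\sum_{I\in\mathcal D_k}\sup_{t\in I}|Z(t)-Z(t_I)|^2 .
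$$

**Lemma 4.1.** *Let $Z$ be an Itô process whose drift and diffusion coefficients are bounded by $L'$, and let $x\ge0$. With probability at least $1-e^{-x}$, we have $V_k(Z)\le C(1+xh_k)$ for all $k\ge0$. Here $C$ also depends on $L'$.*

*Proof.* Apply (2.1) to each coordinate, conditionally on $\mathcal F_{t_I}$. This gives $c>0$ such that
$$
\mathbb E\Big[\exp\Big(ch_k^{-1}\sup_{t\in I}|Z(t)-Z(t_I)|^2\Big)\,\Big|\,\mathcal F_{t_I}\Big]\le e\qquad\text{for all }I\in\mathcal D_k .
$$
Successive conditioning yields $\mathbb E\exp(cV_k/h_k)\le e^{2^k}$. Hence $\mathbb P(cV_k>2T+xh_k)\le e^{-x-2^k}$. Sum over $k$. ∎

The next lemma is where we use that all individuals see the same path $B$.

**Lemma 4.2.** *Let $a_1,\dots,a_N$ be continuous adapted processes bounded by $L'$. Suppose it is likely that*
$$
h_kV_k(a_n)\le L'(rh_k^2)^\alpha\qquad\text{for all }n\le N\text{ and all }k\text{ with }2^k\le2r. \tag{4.1}
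$$
*Then, with $C$ also depending on $L'$, it is likely that*
$$
\max_{n\le N}\sup_{t\le T}\Big|\int_0^ta_n\cdot dB\Big|\le C\big(\psi_\alpha(r)+\sqrt z\big).
$$

*Proof.* By Lemma 4.1, it is likely that $V_k(B)\le C(1+zh_k)$ for all $k$. This bound involves $z$ and not $r$. On that event, the Cauchy–Schwarz inequality gives
$$
\sup_{t\le T}\Big|\int_0^t\varphi\cdot dB\Big|\le C\Big(\sum_{I\in\mathcal D_k}|\varphi_I|^2\Big)^{1/2}\big(1+\sqrt{zh_k}\big), \tag{4.2}
$$
simultaneously for all step functions $\varphi$ with values $\varphi_I$ on the intervals of $\mathcal D_k$.

Let $a_n^k$ equal $a_n(t_I)$ on each $I\in\mathcal D_k$. Let $k_0\le k_1$ be the least integers with $2^{k_0}\ge\sqrt r$ and $2^{k_1}\ge r$. We decompose
$$
a_n=a_n^{k_0}+\sum_{k_0\le k<k_1}(a_n^{k+1}-a_n^k)+(a_n-a_n^{k_1}).
$$
By (4.2), the first term contributes at most $C(r^{1/4}+\sqrt z)$.

The step function $a_n^{k+1}-a_n^k$ is constant on the intervals of $\mathcal D_{k+1}$, and the sum of its squared values is at most $V_k(a_n)$. By (4.1) and (4.2), the middle sum contributes at most
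$$
Cr^{\alpha/2}\sum_{k_0\le k<k_1}\big(h_k^{\alpha-1/2}+h_k^\alpha\sqrt z\big)\le C\big(\psi_\alpha(r)+\sqrt z\big).
$$
Indeed, the sum of the terms $h_k^{\alpha-1/2}$ is governed by $h_k\approx r^{-1/2}$ if $\alpha>\frac12$, and by $h_k\approx r^{-1}$ if $\alpha<\frac12$. If $\alpha=\frac12$, it has $O(\log r)$ equal terms.

On the event (4.1), the integral of the last term has bracket at most $h_{k_1}V_{k_1}(a_n)\le Cr^{-\alpha}$. By (2.1), it is likely that all $N$ of these integrals are bounded by $Cr^{(1-\alpha)/2}\le C\psi_\alpha(r)$. ∎

**Theorem 4.3** (Regular common noise). *Under Assumptions 2.2 and 2.3, for every $q\in[1,p)$,*
$$
\|E_N\|_q\le C\,\varepsilon_N\exp\big(\Lambda_\sigma\sqrt{2T\log N}+C\psi_\alpha(\log N)\big). \tag{4.3}
$$

*Proof.* Take $\eta=1/r$. We verify (4.1) for $a_n^\tau$ in three steps.

(i) *The positions.* Since $\sigma,\tau$ are bounded, the martingale parts of $X_n$ and $X_n^N$ have $L^r$ norm at most $C\sqrt r$. The drifts grow linearly. The first moments of $\mu$ and $\mu_N$ have $L^r$ norms at most $\|X_1\|_r$ and $\|X_1^N\|_r$. The Minkowski and Grönwall inequalities therefore bound the $L^r$ norms of $X_n,X_n^N,Y,Y^N$ by $C\sqrt r$, uniformly in time.

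It follows that the drift $\mathsf b$ of each of these processes satisfies $\|(\int_0^T|\mathsf b|^2)^{1/2}\|_r\le C\sqrt r$. By Markov's inequality, $\int_0^T|\mathsf b|^2\le Cr$ outside an event of probability $e^{-r}$. In that case $V_k(\int_0^\cdot\mathsf b)\le Crh_k$ for all $k$. We apply Lemma 4.1 with $x=r$ to the martingale parts. Thus it is likely that, for all $n$ and $k$,
$$
V_k(X_n)+V_k(X_n^N)+V_k(Y^N)\le C(1+rh_k). \tag{4.4}
$$

(ii) *The directions.* Let $v_n=D_n/R_n$, so that $|v_n|\le1$. For $j=1,2$, the $j$-th derivative of $x\mapsto x(R_*^2+|x|^2)^{-1/2}$ at $D_n$ is bounded by $CR_n^{-j}$. By (3.2), $v_n$ has drift at most $C(1+\ell)^2$ and diffusion coefficient at most $C(1+\ell)$.

Write $v_n(\cdot\wedge S)=v_n'+v_n''$, by integrating $dv_n$ over $\{\ell\le1\}$ and $\{\ell>1\}$ respectively. Lemma 4.1 applies to $v_n'$. The process $v_n''$ has drift at most $C\ell^2$ and diffusion coefficient at most $C\ell$. By (2.1), it is likely that
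$$
\max_n\sup_t|v_n''|\le C(\eta^2+\eta\sqrt r)\le Cr^{-1/2},
$$
and then $V_k(v_n'')\le C2^k/r$. Since $S=T$ is likely, it is likely that
$$
V_k(v_n)\le C(1+rh_k)\qquad\text{for all $n$ and all $k$ with }2^k\le2r. \tag{4.5}
$$

(iii) *The integrands.* If $\tau_i$ is the $i$-th column of $\tau$, the $i$-th component of $a_n^\tau$ equals
$$
v_n\cdot\Big(\int_0^1\nabla_x\tau_i(t,X_n+sD_n,\Theta_N)\,ds\Big)v_n .
$$
Fix $k$ with $2^k\le2r$. For $t\in I\in\mathcal D_k$, let $\Delta$ denote the increment from $t_I$ to $t$. Since $v_n$ and $\nabla_x\tau$ are bounded, Assumptions 2.3 give $\sup_I|\Delta a_n^\tau|^2\le C\xi_I^\alpha$, where
$$
\xi_I=h_k+\sup_I\Big(|\Delta X_n|^2+|\Delta X_n^N|^2+|\Delta Y^N|^2+\frac1N\sum_j|\Delta X_j^N|^2+|\Delta v_n|^2\Big).
$$
We have $rh_k\ge T/2$, so (4.4) and (4.5) imply $\sum_I\xi_I\le Crh_k$. By Jensen's inequality,
$$
h_kV_k(a_n^\tau)\le C\Big(2^{-k}\sum_I\xi_I\Big)^\alpha\le C(rh_k^2)^\alpha .
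$$
This is (4.1).

Now combine Lemmas 3.2 and 4.2, and apply (2.1) to $\int a_n^\sigma\cdot dW_n$. It is likely that
$$
E_N\le Cr\,\varepsilon_Ne^{z/p}\exp\big(\Lambda_\sigma\sqrt{2Tr}+C\psi_\alpha(r)+C\sqrt z\big).
$$
Distinguishing the cases $z\le\log N$ and $z>\log N$, we get $\log r+\psi_\alpha(r)\le C\psi_\alpha(\log N)+C\sqrt z$. The claim follows from (2.2). ∎

These bounds apply to costs that depend on stragglers, such as the largest final distance of an individual from a pen.

**Corollary 4.4.** *Let $\Phi_N$ be a function of the paths $(y,x_1,\dots,x_N)$ which is 1-Lipschitz for the norm $\sup_t|y|+\max_n\sup_t|x_n|$. Consider any class of controls satisfying Assumptions 2.2(iii) with the same $L$. The expectations of $\Phi_N$ under (1.1) and under (1.2) differ by at most the right side of (3.3), uniformly over the class. So do their infima, when finite. Under Assumptions 2.3, the same holds with the right side of (4.3).*

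*Proof.* The two costs differ by at most $E_N+\sup_t|Y^N-Y|\le E_N+C\int_0^T\delta_N$. The constants in Lemma 3.1 and Theorems 3.3 and 4.3 do not depend on the control. ∎

## 5. Planting an exceptional individual

We first show that the interaction does create an error of order $N^{-1/2}$. Below, $G$ denotes an independent standard Gaussian variable.

**Lemma 5.1.** *Under Assumptions 2.4, for every $\eta\in(0,\frac14]$ there are $t_0\in(0,\eta T]$ and $c_\eta>0$ such that*
$$
\liminf_{N\to\infty}\mathbb P\big(\sqrt N|D_1(t_0)|\ge c_\eta\big)\ge1-\eta .
$$

*Proof.* The noises do not depend on $\theta$. Hence Lemma 3.1 gives $\|D_1(t)\|_2^2\le Ct^2/N+C\int_0^t\|D_1\|_2^2\,ds$. Together with the equation for the herders, this yields
$$
\|D_1(t)\|_2+\|Y^N(t)-Y(t)\|_2\le CtN^{-1/2}.
$$
Let $\zeta(t)=H_1*(\bar\mu_N(t)-\mu(t))(X_1(t))$. The drift of $D_1$ differs from $\zeta$ by at most $C(|D_1|+\frac1N\sum_j|D_j|+|Y^N-Y|)$. Its diffusion coefficients are at most $L|D_1|$. Therefore
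$$
\Big\|D_1(t)-\int_0^t\zeta\,ds\Big\|_2\le Ct^{3/2}N^{-1/2}.
$$

Put $\chi_j=H_1(X_1(t)-X_j(t))-H_1(X_1(0)-X_j(0))$. Then $\|\chi_j\|_2\le C\sqrt t$, and
$$
\zeta(t)-\zeta(0)=\frac1N\sum_{j=1}^N\big(\chi_j-\mathbb E[\chi_2\mid B,X_1]\big).
$$
Given $(B,X_1)$, the terms with $j\ge2$ are independent and centred. So $\|\zeta(t)-\zeta(0)\|_2\le C\sqrt{t/N}$, and
$$
\big\|\sqrt N D_1(t)/t-\sqrt N\zeta(0)\big\|_2\le C\sqrt t. \tag{5.1}
$$

By the central limit theorem given $X_1(0)$, the variable $\sqrt N\zeta(0)$ converges in law to $\mathsf s(X_1(0))\,G$, where $\mathsf s(x)^2=\operatorname{Var}H_1(x-X_1(0))$. This limit has no atom at $0$. Choose $a>0$ so that its modulus exceeds $2a$ with probability at least $1-\eta/2$. Then choose $t_0\le\eta T$ with $C^2t_0/a^2\le\eta/2$. Chebyshev's inequality and (5.1) give the claim with $c_\eta=at_0$. ∎

We now construct the change of measure, for $d=1$. Its ingredients are the following.

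- Numbers $t_0\in[0,T)$ and $\kappa\in(0,\frac14]$, independent of $N$.
- Disjoint intervals $I_1,\dots,I_m\subset[t_0,T]$ of length $h$, with $(3/2)^m\le N^{\kappa/2}$. We allow $m=0$. The increment of $B$ over $I_j$ is denoted by $\Delta_jB$.
- Independent uniform signs $\varsigma_{n,j}$, which are $\mathcal F_0$-measurable and independent of the initial data and the noises. The filtration is the one generated by the signs, the initial data and the noises.
- A progressively measurable process $\beta=\beta_1$, vanishing on $[0,t_0]$, with $\int_0^T\beta^2<\infty$ almost surely.

Permutations of the labels act on the triples $(X_n(0),W_n,\varsigma_{n,\cdot})$ and preserve $\mathbb P$. We call an event *symmetric* if it is invariant under them.

Let $\beta_n$ be obtained from $\beta_1$ by exchanging the labels $1$ and $n$. Let $\vartheta_n$ be the first time at which the stochastic exponential of $\int\beta_n\,dW_n$ reaches $N^{1-\kappa}$, capped at $T$. Let $Z_n''$ be the value of this exponential at $\vartheta_n$. Set
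$$
Z_n'=\prod_{j=1}^m\Big(1+\tfrac12\varsigma_{n,j}\tanh\frac{\Delta_jB}{\sqrt h}\Big),\qquad Z_n=Z_n'Z_n'',\qquad d\mathbb Q=Z_1\,d\mathbb P .
$$
We abbreviate $\varsigma_j=\varsigma_{1,j}$ and $\vartheta=\vartheta_1$.

**Lemma 5.2** (Planting). *The measure $\mathbb Q$ is a probability measure with the following properties.*

(i) *For every symmetric event $\mathcal A$, we have $|\mathbb Q(\mathcal A)-\mathbb P(\mathcal A)|\le N^{-\kappa/4}$.*

(ii) *$\mathbb Q$ agrees with $\mathbb P$ on $\mathcal F_{t_0}$, and $B$ has the same law under both measures.*

(iii) *There is an adapted process $\gamma$, vanishing outside $\bigcup_jI_j$ and satisfying $0\le\varsigma_j\gamma\le h^{-1/2}$ on $I_j$, such that*
$$
\widetilde B=B-\int_0^\cdot\gamma\,dt,\qquad\widetilde W=W_1-\int_0^{\cdot\wedge\vartheta}\beta\,dt
$$
*are independent $\mathbb Q$-Brownian motions. Under $\mathbb Q$, the variables $\xi_j=h^{-1/2}\int_{I_j}|\gamma|\,dt\in[0,1]$ are independent, with mean $g:=\frac12\mathbb E[G\tanh G]>0$.*

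(iv) *If $\mathbb Q\big(\int_0^\vartheta\beta^2\le2(1-2\kappa)\log N\big)\to1$, then $\mathbb Q(\vartheta=T)\to1$.*

*Proof.* (i) Let $\mathcal G$ be generated by $B$ and all the signs. The $W_n$ remain independent Brownian motions when $\mathcal G$ is added to $\mathcal F_0$. The stopped exponentials are bounded, pairwise orthogonal martingales in that filtration. So, for $n\ne n'$,
$$
\mathbb E[Z_n''\mid\mathcal G]=\mathbb E[Z_n''Z_{n'}''\mid\mathcal G]=1 .
$$
Averaging over the signs gives $\mathbb E[Z_n'\mid B]=\mathbb E[Z_n'Z_{n'}'\mid B]=1$.

Thus the $Z_n$ have mean one and are uncorrelated. Moreover, $\mathbb E Z_n^2\le\sup Z_n\le N^{1-\kappa/2}$. Their average $\bar Z$ therefore satisfies $\|\bar Z-1\|_2\le N^{-\kappa/4}$. For symmetric $\mathcal A$ we have $\mathbb Q(\mathcal A)=\mathbb E[\bar Z1_{\mathcal A}]$, which proves (i).

(ii) Let $w_j(t)=\mathbb E[\tanh(\Delta_jB/\sqrt h)\mid\mathcal F_t]$, which vanishes before $I_j$. The martingale $\prod_j(1+\frac12\varsigma_jw_j)$ and the stopped exponential are bounded and orthogonal. Their product is thus the density process of $\mathbb Q$, and it equals $1$ at $t_0$. The computation in (i) also shows that $\mathbb E[Z_1\mid B]=1$.

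(iii) On $I_j$ we have $dw_j=h^{-1/2}\,\mathbb E[\tanh'(\Delta_jB/\sqrt h)\mid\mathcal F_t]\,dB$. Girsanov's theorem gives the first assertion, with
$$
\gamma=\varsigma_jh^{-1/2}\,\frac{\mathbb E[\tanh'(\Delta_jB/\sqrt h)\mid\mathcal F_t]}{2+\varsigma_jw_j}\qquad\text{on }I_j .
$$
The variable $\xi_j$ depends only on $\varsigma_j$ and the increments of $B$ within $I_j$. The density of $\mathbb Q$ on $\mathcal G$ is the product $Z_1'$, so the $\xi_j$ are independent. Finally, $\mathbb E_{\mathbb Q}\,\xi_j=h^{-1/2}\mathbb E_{\mathbb Q}[\varsigma_j\Delta_jB]=g$.

(iv) We have $\log Z_1''=\int_0^\vartheta\beta\,d\widetilde W+\frac12\int_0^\vartheta\beta^2\,dt$. If $\vartheta<T$ and $\int_0^\vartheta\beta^2\le2(1-2\kappa)\log N$, the stochastic integral is at least $\kappa\log N$. By (2.1), this has $\mathbb Q$-probability at most $N^{-\kappa^2/4}$. ∎

From now on, $O_{\mathbb Q}(a_N)$ denotes a random variable, independent of $t$, whose ratio to $a_N$ is tight under $\mathbb Q$ as $N\to\infty$.

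Under Assumptions 2.4, the error $D=D_1$ solves
$$
dD=(\bar bD+f)\,dt+\bar\sigma D\,dW_1+\bar\tau D\,dB,\qquad|\bar b|\le C,\quad|f|\le C\delta_N .
$$
Here $\bar\tau=\int_0^1\tau'(X_1+sD)\,ds$ for a Borel version of $\tau'$ bounded by $L$, and $\bar\sigma$ is defined likewise. Variation of constants gives
$$
D(T)=J(T)\Big(D(t_0)+\int_{t_0}^T\frac fJ\,dt\Big),\qquad\log J(t)=\int_{t_0}^t\bar\sigma\,dW_1+\int_{t_0}^t\bar\tau\,dB+O(1), \tag{5.2}
$$
where the last term is bounded by a deterministic constant.

**Lemma 5.3** (Amplification). *Let Assumptions 2.4 hold, take $\eta,t_0$ from Lemma 5.1, and suppose $\mathbb Q(\vartheta=T)\to1$. Let $\Psi_N\to\infty$ with $\Psi_N=o(\log N)$. Suppose that, on the event $\{\vartheta=T,\ E_N\le N^{-1/4}\}$,*
$$
\log J(t)\ge\Psi_N\,(t-t_0)-O_{\mathbb Q}(1)\qquad\text{for all }t\in[t_0,T]. \tag{5.3}
$$
*Then*
$$
\liminf_{N\to\infty}\mathbb P\big(\log(\sqrt NE_N)\ge(1-2\eta)T\Psi_N\big)\ge1-\eta .
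$$

*Proof.* The variable $N\int_0^T\delta_N^2$ is symmetric, and it is tight under $\mathbb P$ by Lemma 3.1. By Lemma 5.2(i), it is tight under $\mathbb Q$. On the stated event, (5.3) gives $\int_{t_0}^TJ^{-2}\le O_{\mathbb Q}(\Psi_N^{-1})$. Hence
$$
\sqrt N\,\Big|\int_{t_0}^T f/J\,dt\Big|\le O_{\mathbb Q}(\Psi_N^{-1/2}).
$$
By Lemma 5.2(ii), $D(t_0)$ has the same law under $\mathbb P$ and $\mathbb Q$. So, with $\mathbb Q$-probability at least $1-\eta-o(1)$, either $E_N>N^{-1/4}$ or
$$
\sqrt N|D(T)|\ge\tfrac12c_\eta J(T)\ge e^{(T-2t_0)\Psi_N}.
$$
For large $N$, both alternatives imply $\log(\sqrt NE_N)\ge(1-2\eta)T\Psi_N$. This last event is symmetric, so Lemma 5.2(i) transfers the bound to $\mathbb P$. ∎

## 6. Lower bounds with and without common noise

We start with the idiosyncratic noise, for which the constant in (3.3) is attained.

**Theorem 6.1** (Idiosyncratic noise). *Let Assumptions 2.2 and 2.4 hold, with $\sigma(x)=\sigma_0+\Lambda x$, $\Lambda>0$, and $\tau$ constant. Then*
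$$
\frac{\log(\sqrt NE_N)}{\sqrt{\log N}}\longrightarrow\Lambda\sqrt{2T}\qquad\text{in probability}.
$$

*Proof.* The upper bound follows from Theorem 3.3 and Markov's inequality.

For the lower bound, take $\eta,t_0$ from Lemma 5.1, $\kappa=\eta$ and $m=0$. On $(t_0,T]$, let $\beta$ equal the constant $\beta_*=(2(1-2\eta)\log N/T)^{1/2}$. By Lemma 5.2(iv), $\mathbb Q(\vartheta=T)\to1$. On $\{\vartheta=T\}$ we have $dW_1=d\widetilde W+\beta_*dt$ after $t_0$. So (5.2) gives (5.3) with $\Psi_N=\Lambda\beta_*$. Apply Lemma 5.3 and let $\eta\to0$. ∎

We now come to the common noise.

**Theorem 6.2** (Common noise). *Let Assumptions 2.2 and 2.4 hold, with $\sigma\equiv\sigma_0>0$ and $\tau$ bounded.*

(i) *If $\tau$ is of class $C^1$ and not constant, there is $c>0$ such that*
$$
\mathbb P\big(\log(\sqrt NE_N)\ge c(\log N)^{1/4}\big)\to1 .
$$

(ii) *If $0\le\alpha<\frac12$ and $\tau'(x)=\operatorname{sgn}(x)|x|^\alpha$ for $0<|x|<1$, there is $c>0$ such that*
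$$
\mathbb P\big(\log(\sqrt NE_N)\ge c(\log N)^{(1-\alpha)/2}\big)\to1 .
$$

*Proof.* In this proof $r=\log N$, and $N$ is large. Take $\eta,t_0$ from Lemma 5.1, and $\kappa=\frac14$. A constant $A\ge1$ will be fixed in Step 3.

*Step 1: two sites.* Let $\rho=1$ in case (i), and $\rho=A/\sqrt r$ in case (ii). We claim that there are $\omega\in(0,1]$, $c_0\in[-L,L]$ and points $x_\pm$ with $|x_\pm|\le C_0\rho$, such that
$$
\pm(\tau'(x)-c_0)\ge\omega\Big(1-C_0\frac{(x-x_\pm)^2}{\rho^2}\Big)\qquad\text{for all }x. \tag{6.1}
$$
The constant $C_0$ depends only on $\tau$ and $L$.

In case (i), $\tau'$ is not constant, because $\tau$ is bounded and not constant. Choose $x_\pm$, $c_0$ and $\omega$, independent of $N$, with $\pm(\tau'(x_\pm)-c_0)\ge2\omega$. Since $\tau'$ is continuous and bounded, (6.1) holds for large $C_0$.

In case (ii), set $\tau'(0)=0$ and take $x_\pm=\pm2\rho$, $c_0=0$ and $\omega=\rho^\alpha$. Let $y=|x-x_\pm|/\rho$. If $y\le1$, then $\pm\tau'(x)\ge\omega$. If $y>1$, then $|\tau'(x)|\le L|x|^\alpha\le3L\omega y^2$. So $C_0=3L+1$ works.

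*Step 2: steering.* Put $h=A\rho/\sqrt r$, so that
$$
A^2/r\le h\le\rho^2. \tag{6.2}
$$
Let $t_1=t_0+r^{-1/2}$, $m=\lfloor(T-t_1)/(2h)\rfloor$, and $I_j=[t_1+(2j-2)h,\ t_1+(2j-1)h]$.

Define a continuous, $\mathcal F_{t_0}$-measurable path $\phi$ on $[t_0,T]$ as follows. It starts at $X_1(t_0)$ and equals $x_{\varsigma_j}$ on $I_j$. It is affine on $[t_0,t_1]$ and between consecutive intervals, and constant after $I_m$.

Set $U=X_1-\phi$, $\Sigma=\sigma_0^2+\|\tau\|_\infty^2$ and $C_1=8C_0\Sigma/g$. The process $\gamma$ of Lemma 5.2 does not depend on $\beta$, so we may define $\beta$ on $(t_0,T]$ by
$$
\sigma_0\beta=\dot\phi-\frac{C_1}hU-b(X_1,\Theta)-\tau(X_1)\gamma. \tag{6.3}
$$
On $[t_0,\vartheta]$ this gives
$$
dU=-\frac{C_1}hU\,dt+\sigma_0\,d\widetilde W+\tau(X_1)\,d\widetilde B,\qquad U(t_0)=0 .
$$
By Itô's formula,
$$
\frac{2C_1}h\int_{t_0}^{t\wedge\vartheta}U^2\,ds\le\Sigma\,(t-t_0)+\mathcal M(t),
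$$
where $\mathcal M$ is a local $\mathbb Q$-martingale with $\langle\mathcal M\rangle(T)\le4\Sigma\int_{t_0}^\vartheta U^2$. Localizing and taking expectations gives $\mathbb E_{\mathbb Q}\int_{t_0}^\vartheta U^2\le\Sigma Th/(2C_1)$. Doob's inequality then gives $\sup|\mathcal M|=O_{\mathbb Q}(\sqrt h)$. Therefore, for all $t\in[t_0,T]$,
$$
\int_{t_0}^{t\wedge\vartheta}U^2\,ds\le\frac h{2C_1}\Big(\Sigma\,(t-t_0)+O_{\mathbb Q}(\sqrt h)\Big). \tag{6.4}
$$

*Step 3: the cost.* We estimate the four terms of (6.3). By Lemma 5.2(ii), $X_1(t_0)=O_{\mathbb Q}(1)$. Hence
$$
\int_{t_0}^T\dot\phi^2\le4C_0^2T\rho^2/h^2+O_{\mathbb Q}(\sqrt r)=4C_0^2Tr/A^2+O_{\mathbb Q}(\sqrt r).
$$
By (6.4), $\int_{t_0}^\vartheta(C_1U/h)^2\le C_1\Sigma T/(2h)+O_{\mathbb Q}(h^{-1/2})$. Also $\int\tau(X_1)^2\gamma^2\le\Sigma T/h$.

The process $\Theta$ is a function of $B$, so its law is the same under $\mathbb Q$ and $\mathbb P$. Since $b$ grows linearly and $|X_1|\le|U|+|\phi|$, we get $\int_{t_0}^\vartheta b(X_1,\Theta)^2=O_{\mathbb Q}(1)$.

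Using (6.2), we conclude that
$$
\int_0^\vartheta\beta^2\le C_2\,r/A^2+O_{\mathbb Q}(\sqrt r),\qquad m\le Tr/(2A^2),
$$
where $C_2$ does not depend on $A$, $\eta$ or $N$. Fix $A$, independently of $\eta$, so large that $C_2/A^2\le\frac12$ and $T\log(3/2)/(2A^2)\le\frac18$. Then $(3/2)^m\le N^{\kappa/2}$, as the construction requires. Lemma 5.2(iv) gives $\mathbb Q(\vartheta=T)\to1$.

*Step 4: the gain.* We work on $\{\vartheta=T,\ E_N\le N^{-1/4}\}$. There $2C_0D^2/\rho^2\le\frac12$ for large $N$. By (6.1) and (6.2), on $I_j$,
$$
\varsigma_j(\bar\tau-c_0)\ge\omega\Big(1-2C_0\frac{U^2+D^2}{\rho^2}\Big)\ge\omega\Big(\frac12-2C_0\frac{U^2}h\Big).
$$
Recall that $0\le\varsigma_j\gamma\le h^{-1/2}$ on $I_j$, and $\gamma=0$ elsewhere. So on all of $[t_0,T]$,
$$
(\bar\tau-c_0)\gamma\ge\omega\Big(\tfrac12|\gamma|-2C_0h^{-3/2}U^2\Big). \tag{6.5}
$$

By Lemma 5.2(iii) and Kolmogorov's inequality, $\max_{k\le m}|\sum_{j\le k}(\xi_j-g)|=O_{\mathbb Q}(h^{-1/2})$. At least $(t-t_1)/(2h)-1$ of the intervals $I_j$ are completed by time $t$. Also $t_1-t_0\le\sqrt h$, by (6.2). Hence
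$$
\int_{t_0}^t|\gamma|\,ds\ge\frac g2h^{-1/2}(t-t_0)-O_{\mathbb Q}(1). \tag{6.6}
$$
Combining (6.4), (6.5) and (6.6), we obtain
$$
\int_{t_0}^t(\bar\tau-c_0)\gamma\,ds\ge\omega h^{-1/2}\Big(\frac g4-\frac{C_0\Sigma}{C_1}\Big)(t-t_0)-O_{\mathbb Q}(1).
$$
The bracket equals $g/8$. Finally, $\bar\sigma=0$ and
$$
\int_{t_0}^t\bar\tau\,dB=c_0\big(B(t)-B(t_0)\big)+\int_{t_0}^t(\bar\tau-c_0)\,d\widetilde B+\int_{t_0}^t(\bar\tau-c_0)\gamma\,ds .
$$
The first two terms are $O_{\mathbb Q}(1)$ uniformly in $t$, by Lemma 5.2(ii) and (iii). So (5.3) holds with $\Psi_N=\frac g8\,\omega h^{-1/2}$.

In case (i), $\Psi_N=\frac g8\,\omega A^{-1/2}r^{1/4}$. In case (ii), $\Psi_N=\frac g8A^{\alpha-1}r^{(1-\alpha)/2}$. Lemma 5.3 gives
$$
\liminf_N\mathbb P\big(\log(\sqrt NE_N)\ge T\Psi_N/2\big)\ge1-\eta .
$$
Since $\Psi_N$ does not depend on $\eta$, we may let $\eta\to0$. ∎

**Corollary 6.3** (Exact orders). *In the setting of Theorem 6.2, suppose that Assumptions 2.3 also hold. In case (i), assume they hold with some $\alpha>\frac12$. In case (ii), assume $\alpha>0$ and that they hold with this same $\alpha$. Then there are $0<c<C$ such that*
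$$
\mathbb P\Big(N^{-1/2}e^{c\,\psi_\alpha(\log N)}\le E_N\le N^{-1/2}e^{C\,\psi_\alpha(\log N)}\Big)\longrightarrow1 .
$$
*In case (ii) with $\alpha=0$, the same holds with $\sqrt{\log N}$ in place of $\psi_\alpha(\log N)$, without Assumptions 2.3.*

*Proof.* The lower bounds are Theorem 6.2. The upper bounds follow by Markov's inequality from Theorem 4.3, in which $\Lambda_\sigma=0$, and from Theorem 3.3 when $\alpha=0$. ∎

**Remark 6.4.** When $\Lambda=0$, the factor $\sqrt{\log N}$ in (3.3) cannot be removed. Take $d=1$, $\mu_0=\mathcal N(1,1)$ and $\sigma=\int x\,d\nu$, and let all other coefficients vanish. Then $D_n=\int\zeta\,dW_n$, where $\zeta=\int x\,d\mu_N-1$.

The variable $\sqrt N\zeta(0)$ is standard Gaussian, and $\|\zeta(t)-\zeta(0)\|_2\le C\sqrt{t/N}$. Hence the symmetric variables $N\int_0^T\zeta^2$ and $(\sqrt N\int_0^T|\zeta|)^{-1}$ are tight.

Apply Lemma 5.2 with $t_0=m=0$, $\kappa=\frac14$ and $\beta=\sqrt{\log N/T}\,\operatorname{sgn}\zeta$. With $\mathbb Q$-probability tending to one,
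$$
D_1(T)=\sqrt{\log N/T}\int_0^T|\zeta|\,dt+O_{\mathbb Q}(N^{-1/2}).
$$
By Lemma 5.2(i) and Theorem 3.3, the variables $E_N\sqrt{N/\log N}$ are tight in $(0,\infty)$ under $\mathbb P$.
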